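# The Non-Bayesian Restless Multi-Armed Bandit: No Gap Between Bounded and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Gai, Krishnamachari and Zhao proposed a method for learning restless bandits in which one of finitely many known policies is optimal. For a channel sensing problem they proved that it has near-logarithmic regret. We ask how much lower the regret of such problems can be.

We answer this for *separated* classes of finite-state models. In these, transition probabilities are bounded below, a listed policy is always within a constant of optimal, and the optimal average reward identifies that policy with a margin. The orders of minimax regret of separated classes are exactly the functions $F(\ln n)$ with $F\ge1$ concave and non-decreasing. Each order occurs with two policies and two arms, one of them constant and the other a six-state channel.

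Intermediate orders occur even when there are only two candidate models. With larger finite state spaces, two models give optimal regret of order $(\ln n)^\alpha$ for every rational $\alpha\in(0,1)$. They also give the orders $G(n)$ and $\ln n/G(n)$ for every non-decreasing divergent $G\ge1$ with $G(n^2)\le G(n)+O(1)$.

## 1. Introduction

In a multi-armed bandit problem, a player chooses one of several random reward sources in each time slot. When their statistics are unknown, performance is measured by regret, the expected reward lost over $n$ slots relative to a genie that knows the model. For i.i.d. arms and finitely many candidate models, each with a unique best arm, the optimal regret has one of two orders. It is logarithmic if some model can be ruled out only by playing an inferior arm, and bounded otherwise [2, 3, 4].

In the restless multi-armed bandit (RMAB), each arm is a Markov chain that moves whether or not it is played. Dai et al. [1] introduced the family $\Psi_m$ of RMAB problems in which one of $m$ known policies is optimal. They proposed running a classical bandit algorithm with these policies as its arms. For two or three identical two-state channels they proved regret $O(G(n)\ln n)$, where $G$ may diverge arbitrarily slowly. The reduction suggests that problems in $\Psi_m$ should have the same regret orders as classical bandits.

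We show that they have many more. For separated classes, defined in Section 2, the factor $G(n)$ can always be removed. Below $\ln n$, the only constraint on the optimal order is that it be concave and non-decreasing in $\ln n$. Even a choice between two fully specified models can cost $\Theta(\ln\ln n)$, $\Theta(\sqrt{\ln n})$ or $\Theta(\ln n/\ln\ln n)$. On all our examples, playing the listed policies in growing blocks costs $\Omega(\ln n)$.

The reason is that a restless arm can be sampled at any lag. We build a channel for which a sample at lag $k$ costs about $\nu^{2k}w(k)$ in reward and carries about $\nu^{2k}$ units of information. Here $\nu$ is small and $w$ is any positive linear recurrence sequence. By time $n$ the player needs about $\ln n$ units, and lags much longer than $\ln n$ cannot supply them in time. The $j$-th unit therefore costs about $\min_{k\le j}w(k)$.

Earlier work addresses other scales. Graves and Lai [5] and Boone and Maillard [6] identify the coefficient of $\ln n$ for controlled Markov chains, which does not determine the order when that coefficient vanishes. Filippi et al. [7] obtain logarithmic regret under a margin between policy zones. Our $O(\ln n)$ bound is of the same kind, and our examples are multi-state versions of their one-channel model. Under further assumptions, logarithmic bounds are known against the optimal policy [8] and the myopic policy [11]. Ortner et al. [9] give nearly matching worst-case bounds of order $\sqrt n$. Hira et al. [10] prove a super-logarithmic lower bound for rarely switching algorithms when states are hidden. We know of no earlier RMAB with matching bounds at the orders $(\ln n)^\alpha$ or $\ln n/G(n)$, and no earlier characterization of the possible orders.

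Three of our tools are borrowed. The change of measure goes back to [2]. Embeddings of linear recurrences in Markov chains were used for reachability questions in [12, 13]. The discretization of concave functions comes from interpolation theory [14].

## 2. Finite-Option Classes and Their Regret

There are finitely many arms. Each has a known finite state space and a known reward in $[0,1]$ for each state. A model $\mathbf P$ assigns a transition matrix to each arm. The arms are independent, start in their stationary laws, and are unaffected by the player. In slot $t$ the player picks one arm, sees its state, and receives its reward $Y_t$.

Let $V_n(\mathbf P)$ be the largest expected reward in $n$ slots for a player who knows $\mathbf P$. For a class $\Theta$ of models, define
$$R^\pi(\mathbf P,n)=V_n(\mathbf P)-E^\pi\sum_{t=1}^nY_t,\qquad R^*(n)=\inf_\pi\sup_{\mathbf P\in\Theta}R^\pi(\mathbf P,n).$$
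The infimum allows randomized policies that know $n$ and $\Theta$. The optimal average reward is $g(\mathbf P)=\lim_n V_n(\mathbf P)/n$.

We call $\Theta$ a **separated class in $\Psi_m$** if the following hold.

1. All transition probabilities are bounded below by a positive constant.
2. There are a partition $\Theta_1,\dots,\Theta_m$ and policies $\pi_1,\dots,\pi_m$ such that $R^{\pi_i}(\mathbf P,n)$ is bounded uniformly over $n$ and $\mathbf P\in\Theta_i$.
3. For some $\Delta>0$, we have $|g(\mathbf P)-g(\mathbf P')|\ge\Delta$ whenever $\mathbf P$ and $\mathbf P'$ lie in different parts.

Condition 2 is the finite-option structure of [1], with optimality understood up to a bounded loss. Condition 3 excludes near ties between the parts.

Throughout, $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or on the model within the class. The symbol $\asymp$ means equality up to such factors.

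## 3. A Channel Access Problem with Fading Evidence

Fix a positive sequence $w(1),w(2),\dots$ that satisfies a linear recurrence of order $q$ with real constant coefficients. There are two arms. The *safe arm* always pays $u$. The *channel* has the $d=q+5$ states $\star,\circ,1,2,\dots,q+3$. It pays 1 in the idle state $\star$ and 0 in the others.

Write $e_x$ for the unit vectors of $\mathbb R^d$ and $\mathbf 1$ for the all-ones vector, and let $\Pi=\mathbf 1\mathbf 1^\top/d$. The channel's transition matrix will be $\Pi$ plus small perturbations. One perturbation sets the cost of sensing, and the other carries the evidence about the model.

**The cost.** Put $y^{(k)}=(w(k),\dots,w(k+q-1))^\top$, so that $y^{(k+1)}=Ay^{(k)}$ for a fixed matrix $A$. Define $B:\mathbb R^q\to\mathbb R^d$ by
$$(By)(\circ)=0,\qquad (By)(x)=-y_1\ \ (1\le x\le4),\qquad (By)(j+3)=-y_j\ \ (2\le j\le q),$$
with $(By)(\star)$ chosen so that the coordinates sum to zero.

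Let $\mathcal K$ be the space of zero-sum vectors supported on $\{1,2,3,4\}$. Then
$$\mathbb R^d=\operatorname{range}B\oplus\mathbb Re_\star\oplus\mathbb R\mathbf 1\oplus\mathcal K .$$
The dimensions add up to $d$. Independence follows by looking first at coordinate $\circ$, then at the sum of all coordinates, and then at the sum over $\{1,2,3,4\}$.

Define a matrix $M$ by $MBy=BAy$, $Me_\star=By^{(1)}$, and $M=0$ on $\mathbb R\mathbf 1\oplus\mathcal K$. For $k\ge1$,
$$v_k:=M^ke_\star=By^{(k)}.$$
Thus $v_k(x)=-w(k)$ for $1\le x\le4$, $v_k(x)\le0$ for all $x\ne\star$, and $v_k(\star)>0$.

**The evidence.** For $s=(\lambda,\mu)\in[1,2]\times[0,1]$, define $b_s(0)=0$ and
$$b_s(k)=\sum_{j=0}^{k-1}\lambda^{k-1-j}\mu^j .$$
We have $b_s(1)=1$ and $b_s(k+1)=\lambda b_s(k)+\mu^k$. Hence $1\le b_s(k)\le b_s(k+1)\le3b_s(k)$ for $k\ge1$. By induction,
$$T_s=\begin{pmatrix}\lambda+\mu&1\\-\lambda\mu&0\end{pmatrix}\quad\text{satisfies}\quad T_s^k=\begin{pmatrix}b_s(k+1)&b_s(k)\\-\lambda\mu\, b_s(k)&-\lambda\mu\, b_s(k-1)\end{pmatrix}.$$
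Set
$$\alpha_1=e_1-e_2,\quad\alpha_2=e_3-e_4,\quad\beta_1=\tfrac12\alpha_1,\quad\beta_2=\tfrac12\alpha_2+\tfrac1d\mathbf 1-e_\circ,$$
and let $W_s=[\alpha_1\ \alpha_2]\,T_s\,[\beta_1\ \beta_2]^\top$.

Since $[\beta_1\ \beta_2]^\top[\alpha_1\ \alpha_2]$ is the identity, $W_s^k=[\alpha_1\ \alpha_2]\,T_s^k\,[\beta_1\ \beta_2]^\top$. Only rows $1,\dots,4$ of $W_s^k$ can be non-zero, and
$$|W_s^k(x,y)|\le Cb_s(k),\qquad W_s^k(1,\star)=b_s(k)/d,\qquad W_se_\star=\alpha_1/d.\tag{1}$$

**The models.** For small $\nu>0$, put
$$P_0=\Pi+\nu^2M,\qquad P_s=P_0+\nu W_s .$$
The range of $M$ lies in that of $B$, which is orthogonal to $\mathbf 1,\beta_1,\beta_2$. Also $M\mathbf 1=M\alpha_i=0$ and $\mathbf 1^\top\alpha_i=\mathbf 1^\top\beta_i=0$. So the product of any two different matrices among $\Pi,M,W_s$ is zero, and
$$P_0^k=\Pi+\nu^{2k}M^k,\qquad P_s^k=P_0^k+\nu^kW_s^k.\tag{2}$$

We take $1/\nu$ to be a large integer depending only on $w$. In particular, we require the following for all $s$ and all $k\ge1$.

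- All entries of $P_0$ and $P_s$, and hence of their powers, are at least $1/(2d)$.
- The entries of $\nu^{2k}M^k$, and the number $\nu^kb_s(k)$, are at most $2^{-k}$ in absolute value.
- $P_0^k(\star,\star)\le P_0(\star,\star)$. This is possible because $v_1(\star)>0$ and $v_k$ grows at most exponentially.

The matrices $P_0$ and $P_s$ are doubly stochastic, so the channel starts in the uniform law under every model. The safe reward is
$$u=\frac1{1+d(1-P_0(\star,\star))}=\frac1{d(1-\nu^2v_1(\star))}>\frac1d.\tag{3}$$

For a non-empty set $S\subseteq[1,2]\times[0,1]$, our class is
$$\Theta(w,S)=\{P_0\}\cup\{P_s:s\in S\}.$$

## 4. Sensing at Growing Lags

The same two policies serve all these classes.

- **Policy $\pi_1$:** always play the safe arm.
- **Policy $\pi_2$:** play the channel, except for one slot on the safe arm after each observation of state 2.

Lemma 2 below shows that, up to a bounded loss, $\pi_1$ is optimal for $P_0$ and $\pi_2$ is optimal for every $P_s$.

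Call each play of the channel after the first a *probe*. A probe has *type* $(x,k)$ if the channel was last seen $k$ slots earlier, in state $x$. We call $k$ its *lag*. Put
$$b_S(k)=\inf_{s\in S}b_s(k),\qquad\psi_S(j)=\min_{1\le k\le j}\frac{w(k)}{b_S(k)^2}.$$
Up to constants, $\psi_S(j)$ is the lowest cost per unit of information at a single lag of at most $j$.

Algorithm 1 chooses the lag of each probe and plays the safe arm in between. It does not know the horizon.

**Algorithm 1: Sensing at Growing Lags**

1. Play the channel once, and set the mode to 1.
2. For each epoch $i=1,2,\dots$:
   - Put $j=2^i$ and $L=L_i=\nu^{-3j}$.
   - In mode 1, let $k$ attain the minimum in $\psi_S(j)$. In mode 2, let $k=1$.
   - Put $\delta=\nu^kb_S(k)/d$ and $r=\lceil12\delta^{-2}\ln L\rceil$.
   - Make $L$ probes. In mode 2, use the lags of $\pi_2$. In mode 1, use lag 1 from state $\star$, lag $k$ for the first $r$ probes from state 1, and lag $L$ otherwise.
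   - Set the mode to 2 if the epoch contained at least $r$ probes from state 1 and the fraction of the first $r$ that returned $\star$ exceeds $P_0^k(1,\star)+\delta/2$. Otherwise set it to 1.

## 5. Regret Analysis

Our first theorem lists all orders of minimax regret for separated classes.

**Theorem 1.**

(a) *For every separated class in $\Psi_m$, there is a concave non-decreasing $F:[0,\infty)\to[1,\infty)$ such that*
$$1+R^*(n)\asymp F(\ln n).$$
*In particular, $R^*(n)=O(\ln n)$.*

(b) *Conversely, for every such $F$ there is a separated class in $\Psi_2$ with $1+R^*(n)\asymp F(\ln n)$. The class is compact and at most countable, and its arms are a safe arm and a six-state channel. Algorithm 1 attains this order.*

Part (b) may use infinitely many models. The next theorem uses only two, and its lower bound also holds on a single fixed model.

**Theorem 2.** *Let $w$ be a positive linear recurrence sequence of order $q$, and put*
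$$f_w(n)=\sum_{1\le j\le\log_2n}\ \min_{1\le k\le j}w(k).$$
*There is a separated class $\{P_0,P_1\}$ in $\Psi_2$, with a safe arm and a channel of $q+5$ states, for which $1+R^*(n)\asymp f_w(n)$.*

*Algorithm 1 has regret $O(f_w(n))$ on $P_0$ and bounded regret on $P_1$. Every horizon-independent policy with regret $O(n^a)$ on $P_1$, for some $0\le a<1$, has regret at least $cf_w(n)-C$ on $P_0$. In this last bound the constants may depend on the policy.*

Call a sequence $G\ge1$ *slow* if it is non-decreasing, diverges, and satisfies $G(n^2)\le G(n)+C_0$ for some constant $C_0$. Every divergent non-decreasing sequence eventually dominates a slow one. To see this, start at 1 and add 1 at each point $2^{2^i}$ where doing so stays below the given sequence.

**Corollary 1.** *In Theorem 2, $f_w(n)$ can have each of the following orders:*

(a) *$G(n)$ for any slow $G$, with 11 channel states;*

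(b) *$\ln n/G(n)$ for any slow $G$, with 14 channel states;*

(c) *$(\ln n)^\alpha$ for any rational $\alpha\in(0,1)$, with a number of states depending on $\alpha$.*

The proofs are in the appendix and rest on three lemmas. The first holds for any class that satisfies condition 1 of Section 2.

**Lemma 1.** *The limit $g$ exists, and $ng-C\le V_n\le ng$. For any policy, with $\Sigma_n=Y_1+\dots+Y_n$ and $n\le n'$,*
$$R(\mathbf P,n)\le R(\mathbf P,n')+C,$$
$$E(\Sigma_n-ng)^+\le Cn^{2/3},\qquad E|\Sigma_n-ng|\le R(\mathbf P,n)+Cn^{2/3}.$$

The second lemma expresses regret in our examples as a sum of losses of individual probes. Let $I_n$ be $n$ minus the sum of the lags of the probes made in the first $n$ slots.

**Lemma 2.** *For each model $\mathbf P\in\Theta(w,S)$, there are $\rho\ge0$ and losses $\gamma(x,k)\ge0$ with $|\gamma(x,k)-\rho k|\le C$ such that every policy satisfies*
$$\Sigma_n=n(u+\rho)-\Gamma_n-\rho I_n+\xi_n+O(1),\tag{4}$$
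$$R(\mathbf P,n)=E[\Gamma_n+\rho I_n]+O(1).\tag{5}$$
*Here $\Gamma_n$ is the total loss of the probes in the first $n$ slots, and $\xi_n$ is a mean-zero martingale with bounded increments. Moreover:*

- *Under $P_0$, we have $\rho=0$ and $\gamma(\star,1)=0$, and $\gamma(x,k)=ud\,\nu^{2k}|v_k(x)|$ for $x\ne\star$.*
- *Under $P_s$, we have $\rho\ge\rho_0:=\nu/(2d(d+1))$, and the probes made by $\pi_2$ have zero loss.*

*Consequently, $\Theta(w,S)$ is a separated class in $\Psi_2$.*

The third lemma is the main estimate.

**Lemma 3.** *For the class $\Theta(w,S)$, with $\ell=\lfloor\log_2n\rfloor$ and constants depending only on $w$,*
$$c\,\sup_{s\in S}\sum_{j=1}^{\ell}\psi_{\{s\}}(j)\ \le\ 1+R^*(n)\ \le\ C\sum_{j=1}^{\ell}\psi_S(j).$$
*Algorithm 1 attains the upper bound, and its regret on the models $P_s$ is uniformly bounded.*

**Remark.** The sub-logarithmic orders cannot be reached by treating $\pi_1$ and $\pi_2$ as arms in the manner of [1]. Consider a schedule made of fresh runs of these policies. Suppose each run's length is fixed when it starts, and all but a bounded number of runs last at least two slots. If the schedule has regret $O(n^a)$ with $a<1$ on some $P_s$, then it has regret $\Omega(\ln n)$ on $P_0$. This is proved at the end of the appendix.

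Our examples depend on exact relations such as (3). They determine what the finite-option structure can guarantee, and we make no claim about generic models or about the identical two-state channels of [1].

## 7. Appendix

### Proof of Lemma 1

Let $\varepsilon>0$ be a lower bound on the transition probabilities of the joint chain of all arms. This chain can be generated so that at each step, with probability $\varepsilon$, its state is redrawn from the stationary law. From a redraw onward, the trajectory is stationary and independent of the past. Hence, given any past, any policy earns at most $V_L+1/\varepsilon$ in expectation over the next $L$ slots.

Together with stationarity, this gives
$$V_n+V_L\le V_{n+L}\le V_n+V_L+1/\varepsilon .$$
By Fekete's lemma, $g$ exists and $ng-1/\varepsilon\le V_n\le ng$. So the conditional expected reward of any $L$ consecutive slots is at most $Lg+C$. Taking $L=n'-n$ gives $R(\mathbf P,n)\le R(\mathbf P,n')+C$.

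Now cut the first $n$ slots into $O(n^{2/3})$ blocks of length at most $\lceil n^{1/3}\rceil$. The conditional means of the block rewards sum to at most $ng+Cn^{2/3}$. The sum of the conditionally centered block rewards has variance $O(n^{4/3})$. This proves the bound on $E(\Sigma_n-ng)^+$. The last bound follows from $|z|=2z^+-z$. ∎

### Proof of Lemma 2

Let $P$ be the channel's matrix. Given a number $\rho$ and a vector $h$, define
$$\gamma(x,k)=h(x)+u+\rho k-P^k(x,\star)-(P^kh)(x).$$
If a probe of type $(x,k)$ returns state $X$ and reward $Y$, then $Y-u+h(X)-h(x)$ has conditional mean $\rho k-\gamma(x,k)$. Sum this over the probes. The terms in $h$ telescope, the safe slots pay $u$, and the first channel play contributes $O(1)$. This gives (4). It remains to choose $\rho$ and $h$.

*The model $P_0$.* Take $\rho=0$ and $h=(ud-1)e_\star$. Then
$$\gamma(x,k)=h(x)+u-ud\,P_0^k(x,\star).$$
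For $x\ne\star$, this equals $-ud\,\nu^{2k}v_k(x)\ge0$ by (2). For $x=\star$, it equals $ud\,(P_0(\star,\star)-P_0^k(\star,\star))\ge0$ by (3).

*The model $P_s$.* In this part, implied constants do not depend on $\nu$, $s$ or $k$. By (1)–(3),
$$P_s^k=\Pi+O(\nu),\qquad P_s^k(x,\star)-u=\frac\nu d\,\alpha_1(x)\,\mathbb I\{k=1\}+O(\nu^2).\tag{6}$$
Let $\kappa(x)$ be the lag that $\pi_2$ uses from state $x$. Thus $\kappa(2)=2$, and $\kappa(x)=1$ otherwise. The states that $\pi_2$ observes form a Markov chain with rows $\tilde P(x,\cdot)=P_s^{\kappa(x)}(x,\cdot)$. Its stationary law is uniform up to $O(\nu)$.

Choose $\rho$ so that $\zeta(x)=\tilde P(x,\star)-u-\rho\kappa(x)$ has mean zero under this law. By (6),
$$\rho=\frac{\nu/d^2+O(\nu^2)}{1+1/d+O(\nu)}=\frac{\nu}{d(d+1)}+O(\nu^2),\qquad\zeta=O(\nu).$$
The entries of $\tilde P$ are at least $1/(2d)$, so $\|\tilde P^j\zeta\|_\infty\le2^{1-j}\|\zeta\|_\infty$. Let $h$ be $\sum_{j\ge0}\tilde P^j\zeta$, shifted by a constant so that its coordinates sum to zero.

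Then $h=\zeta+\tilde Ph$, which says that $\gamma(x,\kappa(x))=0$. Also $h=O(\nu)$ and $\Pi h=0$, so $P_s^kh=O(\nu^2)$. Subtracting $\gamma(x,\kappa(x))$ from $\gamma(x,k)$ gives
$$\gamma(x,k)=\rho\,(k-\kappa(x))+\frac\nu d\,\alpha_1(x)\big(\mathbb I\{\kappa(x)=1\}-\mathbb I\{k=1\}\big)+O(\nu^2).$$
If $k>\kappa(x)$, this is at least $\rho-O(\nu^2)$. The only case with $k<\kappa(x)$ is $(x,k)=(2,1)$, where it equals $\nu/d-\rho+O(\nu^2)$. For small $\nu$, both quantities are positive and $\rho\ge\rho_0$.

*Conclusion.* By (4), $V_n\le n(u+\rho)+C$ in every model. Policy $\pi_1$ attains this up to a constant under $P_0$. Policy $\pi_2$ does so under $P_s$, because it has $\Gamma_n=0$ and $I_n\le2$. This proves (5) and condition 2 of Section 2. It also shows that $g=u+\rho$, which gives condition 3 with $\Delta=\rho_0$. ∎

### Proof of Lemma 3

**Lower bound.** Fix $s\in S$ and a policy. For $t\le n$, let $\Lambda(t)$ be the Kullback–Leibler divergence of the history of the first $t$ slots under $P_0$ from that under $P_s$.

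Consider the event $\mathcal E=\{\Sigma_t\le t(u+\rho_0/2)\}$. By (4) and Chebyshev's inequality, its complement has probability at most $C/t$ under $P_0$. Under $P_s$, the event $\mathcal E$ forces
$$\Gamma_t+\rho I_t-\xi_t\ge t\rho_0/2-C.$$
By (5) and the inequalities of Markov and Chebyshev, this has probability at most $C(1+R(P_s,t))/t$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] says that these two probabilities sum to at least $\frac12e^{-\Lambda(t)}$. Therefore
$$\Lambda(t)\ge\ln t-\ln(1+R(P_s,t))-C.\tag{7}$$

We next bound $\Lambda(t)$ from above by the chain rule. The first channel play has the same law in both models. So does any probe from a state outside $\{1,2,3,4\}$. A probe of lag $k$ from one of these four states contributes at most $C\nu^{2k}b_s(k)^2$. This follows from (1) and (2), because the divergence is at most the $\chi^2$ distance and all entries of $P_s^k$ are at least $1/(2d)$.

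Let $z_k$ be $\nu^{2k}b_s(k)^2$ times the expected number, under $P_0$, of such probes of lag $k$ in the first $n$ slots. Take $t=2^j$ with $1\le j\le\ell$. Lags above $j$ contribute at most $Ct4^{-j}\le C$ to $\Lambda(t)$. So (7) gives
$$z_1+\dots+z_j\ge c\,\big[j\ln2-\ln(1+R(P_s,2^j))\big]-C.\tag{8}$$

Under $P_0$, each such probe loses $ud\,\nu^{2k}w(k)$, and $ud>1$. Write $\psi=\psi_{\{s\}}$. By (5),
$$R(P_0,n)+C\ge\sum_k\frac{w(k)}{b_s(k)^2}\,z_k\ge\sum_{k=1}^\ell\psi(k)z_k.\tag{9}$$

The sequence $\psi$ is non-increasing and $\psi(1)=w(1)$. Summation by parts therefore gives the implication
$$z_1+\dots+z_j\ge c'j-K\ \text{ for all }j\le\ell\quad\Longrightarrow\quad\sum_{k\le\ell}\psi(k)z_k\ge c'\sum_{k\le\ell}\psi(k)-Kw(1).\tag{10}$$

Let $R$ be the larger of $R(P_0,n)$ and $R(P_s,n)$. By Lemma 1, $R(P_s,2^j)\le R+C$. Combining (8)–(10),
$$R+C\ln(2+R)\ge c\sum_{k\le\ell}\psi(k).$$
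The left side is at most $C(1+R)$, and no constant depends on $s$ or on the policy. This proves the lower bound.

**Upper bound.** Call mode 1 *correct* under $P_0$, and mode 2 correct under every $P_s$. Consider epoch $i$, conditionally on everything before it.

Since $\delta\ge\nu^j/d=L^{-1/3}/d$, we have
$$r\le1+12d^2L^{2/3}\ln L\le L/(4d),$$
where the last step holds for all $i$ once $\nu$ is small. Each probe returns state 1 with conditional probability at least $1/(2d)$. Hence the epoch contains at least $r$ probes from state 1, except with probability $Ce^{-cL}$.

The outcomes of the first $r$ such probes can be read from an i.i.d. list with the lag-$k$ transition law from state 1. The probability of $\star$ in this law is $P_0^k(1,\star)$ under $P_0$. By (1) and (2), it is at least $P_0^k(1,\star)+\delta$ under each $P_s$. Hoeffding's inequality bounds the probability of falling on the wrong side of the threshold by $e^{-r\delta^2/2}\le L^{-6}$. Since $L_{i+1}=L_i^2$, epoch $i+1$ has the wrong mode with probability at most $CL_{i+1}^{-3}$.

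All lags in epoch $i$ are at most $L_i$, so its total loss is at most $CL_i^2$. The first epoch and all epochs with the wrong mode therefore have bounded total expected loss.

Under $P_s$, epochs with the correct mode have no loss. Also, $I_n$ is at most the lag of the first probe after slot $n$. So $\rho I_n$ is at most that probe's loss plus $C$. By (5), the regret is bounded uniformly in $n$ and $s$.

Under $P_0$, an epoch with the correct mode loses at most
$$r\,ud\,\nu^{2k}w(k)+CL2^{-L}\le Cj\,\psi_S(j)+CL2^{-L}.$$
Here we used $r\le Cj\delta^{-2}$, which holds because $\delta\le1$. An epoch $i\ge2$ contains a probe by slot $n$ only if $L_{i-1}\le n$, which implies $2^i\le\ell$. Finally, monotonicity gives
$$2^i\psi_S(2^i)\le2\sum_{2^{i-1}<j\le2^i}\psi_S(j).$$
Summing over epochs yields $R(P_0,n)\le C+C\sum_{j\le\ell}\psi_S(j)$. The additive constant can be absorbed because $\psi_S(1)=w(1)>0$. ∎

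### Proof of Theorem 1

**Part (a).** The idea is that a good policy for a short horizon is also a statistical test, and repeating it gives a good policy for a long horizon.

Let $\varepsilon$ be as in the proof of Lemma 1. Every joint state has stationary probability at least $\varepsilon$. So, given any past, the future trajectory has density at most $1/\varepsilon$ with respect to a stationary trajectory.

A *test* is a policy that runs for a fixed number of slots and outputs an estimate $\hat g$. It votes for the part $\Theta_i$ whose set of optimal average rewards is nearest to $\hat g$. The vote can be wrong only if $|\hat g-g|\ge\Delta/2$.

Suppose a test has regret at most $R_0$ and error probability at most $p\le\varepsilon/4$ on every model. Run it afresh $r$ times, and then run afresh the policy with the most votes for $n'$ slots. Each test errs with conditional probability at most $p/\varepsilon$. So the final choice is wrong with probability at most $2^r(p/\varepsilon)^{r/2}$.

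Each test occupies a fixed window, in which the trajectory is unconditionally stationary. Its expected reward is therefore the same as in a run from the start. The last window is also stationary, and its reward equals that of the right policy unless the choice is wrong. By Lemma 1,
$$R^*(n')\le r(R_0+C)+n'(4p/\varepsilon)^{r/2}+C.\tag{11}$$

First use the test that runs each $\pi_i$ for $L$ slots and outputs the largest of the $m$ average rewards. By Lemma 1 and condition 2, $E|\hat g-g|\le CL^{-1/3}$. A constant $L$ therefore gives $4p/\varepsilon\le1/4$. Taking $r=\lceil\log_2n'\rceil$ in (11) shows that $R^*(n')\le C\ln n'$.

Next use a policy whose worst-case regret at horizon $n$ is at most $R^*(n)+1$, with $\hat g=\Sigma_n/n$. Lemma 1 and the logarithmic bound give $p\le Cn^{-1/3}$. Hence $4p/\varepsilon\le n^{-1/4}$ for all $n$ beyond some $n_0$.

Put $f=1+R^*$, and take $r=\lceil8\ln n'/\ln n\rceil$ in (11). For $n'\ge n\ge n_0$, we obtain
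$$cf(n)\le f(n')\le C\,\frac{\ln n'}{\ln n}\,f(n),\tag{12}$$
where the left inequality comes from Lemma 1. For $2\le n<n_0$, (12) follows from Lemma 1 and the logarithmic bound.

Define
$$F(x)=\inf_{n\ge2}f(n)\Big(1+\frac{x}{\ln n}\Big).$$
This function is concave, non-decreasing and at least 1. By definition $F(\ln n)\le2f(n)$, and by (12) $F(\ln n)\ge cf(n)$.

**Part (b).** Take $w\equiv1$, so that $q=1$ and $d=6$. Divide $F$ by $F(1)$. By concavity, $F(x)/x$ is non-increasing. Hence $1\le F(x)\le x$ for $x\ge1$, and $F(\ln n)\asymp F(\ell)$.

If $F$ is bounded, take $S=\{(1,1)\}$, for which $b_s(k)=k$. If $x/F(x)$ is bounded, take $S=\{(1,0)\}$, for which $b_s(k)=1$. Lemma 3 settles both cases.

Otherwise, put $t_0=1$, and let $t_{i+1}$ be the least real $t>t_i$ such that
$$F(t)\ge2F(t_i)\qquad\text{and}\qquad t/F(t)\ge2t_i/F(t_i).$$
Let $F_i(x)=F(t_i)\min(1,x/t_i)$. We claim that for $x\ge1$,
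$$\tfrac12F(x)\le\max_iF_i(x)\le\sum_iF_i(x)\le4F(x).\tag{13}$$

For the last inequality, the terms with $t_i\le x$ are dominated by a geometric series with sum $2F(x)$. The same holds for the terms with $t_i>x$.

For the first inequality, let $t_i\le x\le t_{i+1}$. By continuity, one of the two defining conditions holds with equality at $t_{i+1}$. If it is the first, then $F(x)\le2F(t_i)=2F_i(x)$. If it is the second, then $F(x)\le xF(t_i)/t_i=2F_{i+1}(x)$. This proves (13).

Now put
$$a_i=\sqrt{t_i/F(t_i)}\in[1,t_i],\qquad s_i=\Big(1+\frac1{t_i},\,1-\frac1{a_i}\Big).$$
Let $S$ consist of the points $s_i$ and their limit $(1,1)$.

Write $s_i=(\lambda,\mu)$. For $k\le t_i$, we have $b_{s_i}(k)\le\lambda^{k-1}/(1-\mu)\le ea_i$. Therefore
$$\sum_{j\le\ell}\psi_{\{s_i\}}(j)\ge\frac{\lfloor\min(\ell,t_i)\rfloor}{e^2a_i^2}\ge cF_i(\ell).$$
By Lemma 3 and (13), $1+R^*(n)\ge cF(\ell)$.

In the other direction, $\lambda^{k-1}\ge\max(1,k/t_i)$ and $1-\mu/\lambda\le2/a_i$. For $0\le z<1$ we also have $\sum_{j<k}z^j\ge\frac12\min(k,(1-z)^{-1})$. Hence
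$$b_{s_i}(k)=\lambda^{k-1}\sum_{j<k}(\mu/\lambda)^j\ge\tfrac14\min(k,a_i)\max(1,k/t_i).$$
Since $b_{(1,1)}(k)=k$, it follows that
$$\psi_S(j)\le\frac{16}{j^2}+16\sum_ia_i^{-2}\min(1,t_i^2/j^2).$$
Sum over $j\le\ell$, using $\sum_{j\le\ell}\min(1,t_i^2/j^2)\le\min(\ell,2t_i)$. By (13),
$$\sum_{j\le\ell}\psi_S(j)\le C+C\sum_iF_i(\ell)\le CF(\ell).$$
Lemma 3 completes the proof. ∎

### Proof of Theorem 2

Take $S=\{(1,0)\}$ and $P_1=P_{(1,0)}$. Then $b_s(k)=1$ for all $k\ge1$, so both sums in Lemma 3 equal $f_w(n)$. This proves the claims about $R^*$ and Algorithm 1.

If a horizon-independent policy has $R(P_1,t)=O(t^a)$, then (8) gives $z_1+\dots+z_j\ge c(1-a)j-C$ for all $j\le\ell$. The last claim follows from (9) and (10). ∎

### Proof of Corollary 1

Write $\|x\|$ for the distance from $x$ to the nearest integer, and $w^*(j)=\min_{k\le j}w(k)$. The quantity $\sin^2\pi x$ is an increasing function of $\|x\|$ and is comparable to $\|x\|^2$.

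We use two standard facts about an infinite continued fraction $\phi=[0;a_1,a_2,\dots]$ with all $a_l\ge2$ [16, Chapter I]. Its denominators, given by $D_{-1}=0$, $D_0=1$ and $D_{l+1}=a_{l+1}D_l+D_{l-1}$, satisfy
$$\frac1{2D_{l+1}}<\|D_l\phi\|<\frac1{D_{l+1}},\qquad\|k\phi\|\ge\|D_l\phi\|\quad(1\le k<D_{l+1}).$$

Let $\sigma\in\{1,2\}$, and let $\chi$ be a positive non-increasing sequence with $k^{2-\sigma}\chi(k)\le1$. Define $\phi$ recursively by
$$x_l=\big(D_l^{2-\sigma}\chi(D_l)\big)^{-1/2}\ge1,\qquad a_{l+1}=1+\lceil x_l\rceil .$$
Put $w(k)=k^\sigma\sin^2(\pi k\phi)$, which is positive because $\phi$ is irrational. It satisfies the recurrence with characteristic polynomial
$$\big[(z-1)(z^2-2z\cos2\pi\phi+1)\big]^{\sigma+1}.$$
So the channel has 11 states when $\sigma=1$, and 14 states when $\sigma=2$.

We have $x_lD_l\le D_{l+1}\le4x_lD_l$, and hence $w(D_l)\asymp D_l^\sigma/D_{l+1}^2\asymp\chi(D_l)$. Also $w(k)\ge w(D_l)$ for $D_l\le k<D_{l+1}$. Therefore
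$$w^*(j)\asymp\chi(D_l)\qquad(D_l\le j<D_{l+1}).\tag{14}$$

For a slow $G$, put $H(j)=G(2^j)$. Then $H(2j)\le H(j)+C_0$ and $H(\ell)\asymp G(n)$.

**(a)** For $i\ge0$, let $j_i$ be the least power of two with $H(j_i)\ge H(1)+iC_0$. Then $j_0=1$ and $H(j_i)<H(1)+(i+1)C_0$, so $j_{i+1}\ge2j_i$.

Set $\chi(j)=1/j_{i+1}$ for $j_i\le j<j_{i+1}$. Each such interval contributes between $1/2$ and 1 to the sum of $\chi$. So for $j_i\le\ell<j_{i+1}$,
$$\sum_{j\le\ell}\chi(j)\asymp i+1\asymp H(\ell).$$

Take $\sigma=1$. If $j_i\le D_l<j_{i+1}$, then $D_{l+1}\le4\sqrt{D_lj_{i+1}}<4j_{i+1}$. Hence
$$\chi(j)\le\chi(D_l)\le\chi(\lceil j/8\rceil)\qquad(D_l\le j<D_{l+1}).$$
Summing and using (14) gives $f_w(n)\asymp\sum_{j\le\ell}\chi(j)\asymp G(n)$.

**(b)** Take $\sigma=2$ and $\chi=1/H$. For $j\le j'$,
$$H(j')\le H(j)+C_0\big(1+\log_2(j'/j)\big).\tag{15}$$
Since $D_{l+1}/D_l\le4\sqrt{H(D_l)}$, this gives $H(D_{l+1})\le CH(D_l)$. By (14), $w^*(j)\asymp1/H(j)$.

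By (15) and $H\ge1$, we have $1\le H(\ell)/H(j)\le C(1+\ln(\ell/j))$ for $j\le\ell$. Since $\sum_{j\le\ell}\ln(\ell/j)\le\ell$, we conclude that
$$f_w(n)\asymp\ell/H(\ell)\asymp\ln n/G(n).$$

**(c)** Write $1-\alpha=2p/r$ with positive integers $p$ and $r$. Put $\phi_i=2^{i/(r+1)}$ and
$$w(k)=\Big(\sum_{i=1}^r\sin^2\pi k\phi_i\Big)^p .$$
This is a positive finite sum of sinusoids in $k$, so it satisfies a linear recurrence.

The numbers $1,\phi_1,\dots,\phi_r$ form a basis of a real number field of degree $r+1$. Perron's theorem [16, Chapter II] therefore gives $\max_i\|k\phi_i\|\ge ck^{-1/r}$ for all $k\ge1$. Dirichlet's theorem gives, for each $j$, some $k\le j$ with $\max_i\|k\phi_i\|\le Cj^{-1/r}$.

Thus $w^*(j)\asymp j^{-2p/r}=j^{\alpha-1}$, and $f_w(n)\asymp(\ln n)^\alpha$. ∎

### Proof of the Remark

Let $T$ be the expected number of channel plays in the first $n$ slots under $P_0$. Each run of $\pi_2$ begins with a channel play and has only one last slot. So, up to an additive constant, at least half of the channel plays are followed by another slot of the same run within the horizon.

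Each such play returns state 1 with conditional probability at least $1/(2d)$. It is then followed by a probe of type $(1,1)$, whose loss is a positive constant. By (5), $R(P_0,n)\ge cT-C$.

The chain rule gives $\Lambda(n)\le CT$. If $R(P_s,n)=O(n^a)$ with $0\le a<1$, then (7) gives $\Lambda(n)\ge(1-a)\ln n-C$. Hence $R(P_0,n)\ge c\ln n-C$. ∎
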